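# Limits of auxiliary-function design for nonnegative matrix factorization: a local dichotomy with both factors updated

Claude

*Autonomous unpublished manuscript*

**Abstract** Takahashi, Katayama, Seki and Takeuchi proved global convergence for a large class of update rules for nonnegative matrix factorization, each generated by a separable auxiliary function. This paper asks how fast the best rule in that class can be. For positive data, we count the iterations needed to halve the excess error near a regular local minimizer when both factors are updated. The auxiliary function may depend on the data and the initial point. Let $\kappa$ measure the coupling between the factors and $\chi$ the conditioning of the one-factor subproblems, both on the initially perturbed entries. The standard multiplicative rule needs $O(\chi\kappa)$ iterations. For the eight standard entrywise error functions, whether this can be improved is decided by convexity. For the convex ones, such as Euclidean distance and I-divergence, there exists an auxiliary function that needs $O(\sqrt{\chi\kappa}\,\ln(2+\kappa))$ iterations, independently of the dimensions, and the exponent of $\kappa$ is optimal. For the others, such as Itakura-Saito divergence, we construct instances with bounded $\chi$ and rank $O(\kappa)$ on which every auxiliary function needs $\Omega(\kappa)$ iterations. On these instances the multiplicative rule is optimal up to a constant factor.

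**Keywords** Nonnegative matrix factorization · Multiplicative update rule · Auxiliary function · Lower bound

**Mathematics Subject Classification** 90C30 · 90C60 · 65K05 · 15A23

## 1 Introduction

Nonnegative matrix factorization (NMF) approximates a data matrix $X$ by a product $WH$ of nonnegative factors. The multiplicative update rules of Lee and Seung [8] alternate between the factors. Each update minimizes an upper bound on the error, called an auxiliary function, which splits into functions of single entries. Yang and Oja [17] turned this construction into a systematic method for many error functions.

Convergence becomes tractable when all entries are kept above a positive floor, as proposed by Gillis and Glineur [6]. Extending work of Takahashi and Hibi [15], Takahashi, Katayama, Seki and Takeuchi [16] showed that every auxiliary function satisfying three general assumptions then yields a globally convergent rule. They also acknowledged the reputation of multiplicative rules for being slow. Since their assumptions leave much freedom, one may hope to remove the slowness by choosing a better auxiliary function.

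There are two sources of slowness. The subproblem for one factor may be ill-conditioned, or the two factors may be strongly coupled. The second source persists even if every subproblem is solved exactly, and the floor itself can produce it. We measure the two sources by numbers $\chi$ and $\kappa$, respectively.

In this paper, we determine the best possible dependence on $\kappa$, up to a logarithm, for bounded $\chi$. We work with positive data near a regular local minimizer, and treat the eight entrywise error functions of [16]. If the entrywise error is convex, the worst-case number of iterations per halving can be reduced from order $\kappa$ to about $\sqrt\kappa$, and no further. If it is not convex, only a constant factor can be gained in the worst case. The lower bounds hold even for auxiliary functions designed with knowledge of the solution. The upper bound is an existence result: its auxiliary function depends on the initial point, and we do not claim that it is cheap to construct.

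Section 2 describes the class of rules. Section 3 states the results and reduces them to a geometric question about quadratic forms. Sections 4 and 5 treat convex and nonconvex error functions, and Section 6 concludes.

## 2 NMF and Admissible Update Rules

### 2.1 NMF Optimization Problem

Let $X$ be a positive $m\times n$ matrix, let $r<\min(m,n)$, and let $\epsilon>0$. We write $z=(W,H)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$ and consider the minimization of

$$D(z)=\sum_{ij}d\bigl(X_{ij}\,|\,(WH)_{ij}\bigr)\quad\text{over}\quad \mathcal F_\epsilon=\{z:\ \text{every entry } z_a\ge\epsilon\}.\tag{1}$$

The function $d$ is one of the first eight in [16, Table 1]. We use the parametrization of that paper, in which $\beta=1$ corresponds to Euclidean distance. Primes denote derivatives with respect to the second argument. We call $d$ *convex* if $d''\ge0$ everywhere.

**Table 1** The eight error functions.

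| Name | $d''(x\vert y)$ | Convex |
|---|---|---|
| Euclidean distance | $2$ | yes |
| I-divergence | $x/y^2$ | yes |
| Dual I-divergence | $1/y$ | yes |
| $\alpha$-divergence | $x^\alpha y^{-\alpha-1}$ | yes |
| Log-Quad cost | $2+x/y^2$ | yes |
| $\beta$-divergence, $\beta\ne0,-1$ | $y^{\beta-2}(\beta y+(1-\beta)x)$ | iff $0<\beta\le1$ |
| Itakura-Saito divergence | $(2x-y)/y^3$ | no |
| $\alpha\beta$-Bregman, $\alpha\ge1>\beta>0$ | $\phi''(y)+(y-x)\phi'''(y)$, with $\phi(y)=y^\alpha-y^\beta$ | no |

In the last row, $d''$ tends to $\alpha(\alpha-1)^2y^{\alpha-2}-\beta(1-\beta)^2y^{\beta-2}$ as $x\to0$, which is negative for small $y$.

All eight functions are smooth and nonnegative, and grow at most polynomially in $y$ and $1/y$. They satisfy $d'(x|x)=0<d''(x|x)$, and $d'(x|y)$ is strictly decreasing in $x$.

With $Y=WH$, we call $G_{ij}=d'(X_{ij}|Y_{ij})$ the *slope* and $c_{ij}=d''(X_{ij}|Y_{ij})$ the *curvature* of entry $(i,j)$. The gradient of $D$ is $(GH^{\mathrm T},W^{\mathrm T}G)$. Its Hessian form in a direction $(U,V)$ is

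$$\sum_{ij}c_{ij}(UH+WV)_{ij}^2+2\sum_{ij}G_{ij}(UV)_{ij}.\tag{2}$$

### 2.2 Admissible Auxiliary Functions

**Definition 1** A continuously differentiable function $\bar D(z,\tilde z)$ of two positive points is *admissible* if the following conditions hold.

1. $\bar D(z,\tilde z)\ge D(z)$, with equal values and equal gradients in $z$ at $z=\tilde z$.
2. $\bar D$ is a sum of terms $\bar D_{ijk}(W_{ik},H_{kj},\tilde z)$ and a function of $\tilde z$.
3. As a function of one entry $z_a$, with the others equal to those of $\tilde z$, it is strictly convex and has a positive minimizer $f_a(\tilde z)$.
4. Each $f_a$ is continuous. For each $\epsilon>0$ there are $C>0$ and $p<1$ such that $f_a(z)\le Cz_a^p$ on $\mathcal F_\epsilon$.

These are Assumptions 1–3 of [16], without the informal request for an explicit formula for $f_a$. One *iteration* of the associated rule consists of two *half-steps*. The first replaces every entry of $W$ by $\max(\epsilon,f_a(z))$. The second does the same for $H$ at the new point.

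Theorem 1 of [16] states that the iterates have a limit point and that every limit point is stationary for (1). Lemma 7 of [16] states that the Yang–Oja auxiliary functions of the eight error functions are admissible for positive $X$. We call the resulting rule the *multiplicative rule*. By [16, Table 2], the second derivatives of its auxiliary function at $z=\tilde z$ are

$$\Lambda_{W_{ik}}=\frac1{W_{ik}}\sum_jH_{kj}\,\omega(X_{ij},Y_{ij}),\qquad \Lambda_{H_{kj}}=\frac1{H_{kj}}\sum_iW_{ik}\,\omega(X_{ij},Y_{ij}),\tag{3}$$

where $\omega$ is a positive continuous function determined by $d$.

## 3 Local Speed of Admissible Update Rules

### 3.1 Problem Setting and Main Results

Let $z^*$ be a local minimizer of (1). An entry is *free* if it exceeds $\epsilon$. We call $z^*$ *regular* if $\partial_aD(z^*)>0$ at every nonfree entry and $\partial_a^2D(z^*)>0$ at every free entry.

Let $P\succeq0$ be the Hessian on the free entries. Let $B$ be its block-diagonal part, obtained by deleting the mixed derivatives between $W$ and $H$. Let $\Lambda$ be the diagonal matrix given by (3). Majorization implies $B\preceq\Lambda$. We write $\|v\|_S^2=v^{\mathrm T}Sv$, use $\|v\|$ for the Euclidean norm, and use $|v|$ for the entrywise absolute value.

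**Definition 2** An *instance* consists of $X,r,\epsilon$, a regular local minimizer $z^*$, and a nonempty set $I$ of free entries on which $B$ is positive definite. Let $\mathbb R^I$ be the space of vectors supported in $I$. Set

$$\chi=\max_{0\ne v\in\mathbb R^I}\frac{\|v\|_\Lambda^2}{\|v\|_B^2},\qquad \kappa^{-1}=\text{the smallest positive eigenvalue of }B_I^{-1}P_I,$$

where the subscript denotes a principal submatrix.

We have $\chi\ge1$ and $\kappa\ge1/2$. Kernels of $P$, such as those caused by rescaling the factors, are allowed. After a vector in $\mathbb R^I\cap\ker P$ is subtracted, every $e\in\mathbb R^I$ satisfies

$$\|e\|_B^2\le\kappa\|e\|_P^2.\tag{4}$$

The set $I$ specifies which entries are perturbed initially. The rules update all entries.

**Definition 3 (Halving Time)** For a rule started at $z^{(0)}$, consider the first $l$ such that

$$D(z^{(l)})-D(z^*)\le\tfrac12\bigl(D(z^{(0)})-D(z^*)\bigr).$$

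Let $\tau_{\rm mu}(z^{(0)})$ be this number for the multiplicative rule, and $\tau_{\rm best}(z^{(0)})$ its minimum over all admissible auxiliary functions. For either subscript, define

$$T=\sup_{e\in\mathbb R^I,\ \|e\|_P>0}\ \limsup_{t\to0^+}\ \tau(z^*+te).$$

**Theorem 1** For all eight error functions and every instance, $T_{\rm mu}\le C\chi\kappa$ with an absolute constant $C$. If $I$ contains all free entries, then

$$T_{\rm mu}\ge\kappa/16,\qquad T_{\rm best}\ge\sqrt\kappa/16.$$

The next two theorems are the main results.

**Theorem 2** If $d$ is convex, then every instance satisfies

$$T_{\rm best}\le C\sqrt{\chi\kappa}\,\ln(2+\kappa)$$

with an absolute constant $C$.

**Theorem 3** If $d$ is not convex, there is a constant $C$, depending only on $d$, with the following property. For every integer $N\ge1$ there is an instance with $r=2N+1$ such that

$$\chi\le C,\qquad N/C\le\kappa\le CN,\qquad N/C\le T_{\rm best}\le T_{\rm mu}\le CN.$$

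To construct instances we use a simple criterion.

**Lemma 1** Suppose that $W$ and $H$ have rank $r$, all their entries exceed $\epsilon$, and $\nabla D(W,H)=0$. Let $\mathcal G=\{(WE,-EH):E\in\mathbb R^{r\times r}\}$. If (2) is positive definite on a complement of $\mathcal G$, then $(W,H)$ is a regular local minimizer and $\ker P=\mathcal G$.

*Proof* The maps $(W,H)\mapsto(WS,S^{-1}H)$ preserve $D$ and its critical points, so $\mathcal G\subseteq\ker P$. Equality follows from the hypothesis. By the inverse function theorem, every nearby point is the image under such a map of a nearby point in the translated complement. There $(W,H)$ is a local minimizer. Finally, $\mathcal G$ contains no coordinate vector, so the diagonal of $P$ is positive. □

**Example 1** For each error function, $\kappa$ can be arbitrarily large with $\chi$ bounded and $I$ containing all entries. Let $W$ have two rows $(1+\theta,1-\theta)$ followed by two rows $(1-\theta,1+\theta)$, and let $H=W^{\mathrm T}$. Put $\sigma=(1,-1,1,-1)^{\mathrm T}$. Choose $X$ so that $G=g\sigma\sigma^{\mathrm T}$, where $0\le g\le g_0$ and $g_0$ is small enough to keep all curvatures positive. The gradient vanishes.

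At $g=0$, the form (2) is positive semidefinite with kernel $\mathcal G$. For $U=(\sigma,-\sigma)$ and $V=-U^{\mathrm T}$ it equals $O(\theta^2)-64g$. Fix $\theta>0$ so that this is negative at $g_0$. As $g$ increases to the first value at which definiteness on a complement of $\mathcal G$ fails, $\kappa$ tends continuously to infinity and $\chi$ stays bounded.

The theorems and this example give the dichotomy.

**Corollary 1** Fix $d$ and a sufficiently large constant $\chi_0$. Consider the instances with $\chi\le\chi_0$ and $\kappa\le K$, and let $K\to\infty$. The supremum of $T_{\rm mu}$ is $\Theta(K)$. The supremum of $T_{\rm best}$ lies between $\Omega(\sqrt K)$ and $O(\sqrt K\ln K)$ if $d$ is convex, and is $\Theta(K)$ otherwise.

**Remark 1** The floor is a source of strong coupling. Fix $X$. Suppose that regular minimizers with $P\succ0$ converge, as $\epsilon\to0$, to a pair with positive product, and let $I$ contain all free entries. Then $\chi\kappa=\Omega(1/\epsilon)$.

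Indeed, choose $k$ such that $W_{\cdot k}H_{k\cdot}$ has a nonzero limit. Let $s=(W_{\cdot k},-H_{k\cdot})$, extended by zero, and let $e$ be its free part. Differentiating the identity $\nabla D^{\mathrm T}s=0$ shows that $(\nabla^2D)s$ vanishes on the free entries. Since $s-e=O(\epsilon)$, we get $\|e\|_P^2=O(\epsilon)$, whereas $\|e\|_\Lambda$ is bounded away from zero by (3).

### 3.2 Relation to Existing Work

The convergence theorems in [15, 16, 19] concern stationarity. Salakhutdinov, Roweis and Ghahramani [14] derive the local convergence matrix for a given auxiliary function. Badeau, Bertin and Vincent [1] study stability when the exponent of the update is varied.

Several authors improve the auxiliary function or the way it is used. Févotte and Idier [5] lengthen the step by moving to the opposite side of a level set of the auxiliary function. Marmin, Goulart and Févotte [10] majorize both factors jointly. Pham, Cohen and Chonavel [13] select tighter diagonal bounds on the Hessian. Outside NMF, de Leeuw and Lange [4] and McGaffin and Fessler [11] optimize quadratic majorizers, and Jacobson and Fessler [7] analyze majorizers that change with the iteration.

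We know of no published lower bound for NMF that covers all separable auxiliary functions. Oracle lower bounds [12] do not apply, because an auxiliary function may encode the solution. Our lower bounds use only Lemma 2 below. They therefore also cover iteration-dependent auxiliary functions and separate auxiliary functions for the two factors.

The square-root gain from over-relaxing two exactly solved blocks goes back to Young [18]. A separable rule cannot in general make such a block update in one step. The main task in Theorem 2 is to simulate it with almost no change in the error, at a cost independent of the dimensions. For this we use reflections of Peaceman–Rachford type [9] and then retrace the mirror image of their path, in the spirit of reversible computation [2]. No sign condition is imposed on the mixed derivatives between $W$ and $H$. Theorem 3 shows that the gain can be impossible even when both blocks of the Hessian are positive definite and well conditioned on $I$.

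### 3.3 Proof of Theorem 1

Write $[0,s]$ for the set of vectors lying entrywise between $0$ and $s$. A move from $z$ to $z+s$ is a *box step* for a function $F$ if it changes only one factor and

$$F(z+v)\le F(z)\quad\text{for all }v\in[0,s].$$

**Lemma 2** Every half-step of an admissible rule is a box step for $D$.

*Proof* With one factor fixed, $\bar D(\cdot,z)$ is a sum of convex functions of single entries. Each entry moves to the minimizer of its function on $[\epsilon,\infty)$. Hence $D(z+v)\le\bar D(z+v,z)\le\bar D(z,z)=D(z)$ for $v\in[0,s]$. □

**Lemma 3** Fix an instance, a vector $e\in\mathbb R^I$ with $\|e\|_P>0$, and an integer $l$.

(a) Let $t\to0^+$ along a sequence, and for each $t$ run any admissible rule for $l$ iterations from $z^*+te$. The nonfree entries stay at the floor for small $t$. Along a subsequence, the rescaled points $(z-z^*)/t$ converge to a sequence of $2l$ box steps for $\|\cdot\|_P^2$. The quantities $2(D(z)-D(z^*))/t^2$ converge to the corresponding values of this form. For the multiplicative rule, the limiting half-step at $v$ is $-\Lambda^{-1}Pv$ restricted to the factor being updated.

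(b) Suppose that $l$ box steps for $\|\cdot\|_P^2$, supported in $I$ and taking the factors in any order, lead from $e$ to a point $v$ with $\|v\|_P^2<\frac12\|e\|_P^2$. Then $\tau_{\rm best}(z^*+te)\le l$ for all small $t>0$.

*Proof* Suppose inductively that $z-z^*=O(t)$ and that the nonfree entries are at the floor. Their derivatives are positive, so a box step cannot move them. A free entry has first derivative $O(t)$ and second derivative bounded below near $z^*$. Moving it alone by a sufficiently large multiple of $t$ increases $D$. By Lemma 2, the next half-step is therefore $O(t)$.

Compactness and Taylor's theorem give the limits in (a). The formula for the multiplicative rule follows by linearizing the equation that defines $f_a$. Part (b) is proved in Appendix A. □

*Proof of Theorem 1* Let $v_l$ be the limiting iterates of the multiplicative rule. Put $s_l=v_{l+1}-v_l$ and $\Delta_l=\|v_l\|_P^2-\|v_{l+1}\|_P^2$. Since $B\preceq\Lambda$,

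$$\Delta_l\ge\|s_l\|_\Lambda^2\ge\|s_l\|_B^2.\tag{5}$$

Use superscripts for the parts belonging to each factor. For every $u$, the update formula gives

$$u^{\mathrm T}Pv_l=-u^{\mathrm T}\Lambda s_l-(u^H)^{\mathrm T}Ps_l^W\le2\|u\|_\Lambda\|s_l\|_\Lambda.\tag{6}$$

Normalize $\|e\|_P=1$. Translation by $\ker P$ does not affect the steps, so by (4) we may assume $\|e\|_\Lambda^2\le\chi\kappa$. Suppose $\|v_L\|_P^2\ge1/2$. For $l<L$, (5) and the Cauchy–Schwarz inequality give $\|v_l\|_\Lambda\le\sqrt{\chi\kappa}+\sqrt{l/2}$. Taking $u=v_l$ in (6) yields

$$\Delta_l\ge\frac1{16(2\chi\kappa+l)}.$$

These decrements sum to at most $1/2$, so $L\le2\exp(8)\chi\kappa$. This proves the upper bound.

Now let $I$ contain all free entries. Choose $e$ with $Pe=\kappa^{-1}Be$ and $\|e\|_B=1$. Then $\|e\|_P^2=1/\kappa$, and $e^{\mathrm T}Bv\le\sqrt\kappa\,\|v\|_P$ for every $v$. Halving therefore requires

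$$\|v-e\|_B\ge1-1/\sqrt2>1/4.$$

A box step $s$ changes only one factor, so $\|s\|_B=\|s\|_P\le2/\sqrt\kappa$. Thus halving in $l$ iterations requires $4l/\sqrt\kappa>1/4$. For the multiplicative rule, (5) gives the stronger requirement $\sqrt{l/\kappa}>1/4$. Lemma 3(a) completes the proof. □

## 4 Acceleration for Convex Error Functions

We work in $\mathbb R^I$. With one factor fixed, $\|v\|_P^2$ is a nonnegative constant plus $\|x\|_A^2$. Here $A$ is the relevant block of $B_I$, and $x$ is the displacement from the minimizer over that block. By (2) and the convexity of $d$, all entries of $A$ are nonnegative. Moreover,

$$\bigl\|\,|x|\,\bigr\|_A^2\le\|x\|_\Lambda^2\le\chi\|x\|_A^2.\tag{7}$$

Our first goal is to move from $x$ almost to $-x$ by box steps. Let $K=[0,b]$ or $K=-[0,b]$, where the entries of $b$ lie in $[0,\infty]$. Define

$$R_K(x)=x+2\operatorname*{argmin}_{a\in K}\|x+a\|_A^2.$$

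**Lemma 4** The map $R_K$ is nonexpansive in $\|\cdot\|_A$, and the move from $x$ to $R_K(x)$ is a box step for $\|\cdot\|_A^2$.

*Proof* The point $R_K(x)$ is the reflection of $-x$ through its projection onto the closed convex set $K$. Such reflections are nonexpansive.

By symmetry, let $K=[0,b]$, and let $a$ be the minimizer. Then $(A(x+a))_i\le0$ wherever $a_i>0$. For $0\le v\le2a$, nonnegativity of the entries of $A$ gives

$$\|x+v\|_A^2-\|x\|_A^2=2v^{\mathrm T}A(x+v/2)\le2v^{\mathrm T}A(x+a)\le0.\qquad\square$$

Starting from $x_0$, apply $R_K$ with $K$ alternately the nonnegative and the nonpositive orthant. With $\sigma_l=(-1)^l$, write

$$p_l=x_l+\sigma_la_l,\qquad x_{l+1}=p_l+\sigma_la_l,\qquad a_l\ge0.$$

These steps preserve $\|x_l\|_A$, but their midpoints $p_l$ converge rapidly to zero.

**Lemma 5** We have $\|p_0\|_A\le\|x_0\|_A$. If $k\ge\sqrt\chi$, then $\|p_{l+k}\|_A^2\le\frac34\|p_l\|_A^2$ for every $l$.

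*Proof* The optimality conditions say that $g_l:=\sigma_lAp_l\ge0$ and $g_l^{\mathrm T}a_l=0$. Hence

$$\|x_{l+1}\|_A^2=\|x_l\|_A^2=\|p_l\|_A^2+\|a_l\|_A^2.\tag{8}$$

Comparing the two expressions for $x_{l+1}$ gives

$$a_{l+1}-a_l=\sigma_l(p_l-p_{l+1}),\qquad A(a_{l+1}-a_l)=g_l+g_{l+1}\ge0.\tag{9}$$

Thus, for $i\le l$, both terms on the right of

$$\|a_l\|_A^2-\|a_i\|_A^2=a_l^{\mathrm T}A(a_l-a_i)+a_i^{\mathrm T}A(a_l-a_i)\tag{10}$$

are nonnegative. In particular, $\|p_l\|_A$ is nonincreasing.

It suffices to treat the indices $0,\dots,k$ with $\|p_0\|_A=1$. Put

$$\Delta=1-\|p_k\|_A^2=\|a_k\|_A^2-\|a_0\|_A^2,\qquad w=A(a_k-a_0)=\sum_{l<k}(g_l+g_{l+1}).$$

Equation (10) gives $\|a_k-a_0\|_A^2\le\Delta$. Applied to the pairs $(0,l)$ and $(l,k)$, it also gives $w^{\mathrm T}a_l\le\Delta$ for $0\le l\le k$. By (9), all these indices satisfy

$$|p_l|\le b:=|p_0|+\sum_{i<k}(a_i+a_{i+1}).$$

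Therefore $\|p_l\|_A^2\le g_l^{\mathrm T}b$. Summing and using (7), we obtain

$$2k(1-\Delta)\le w^{\mathrm T}b\le\sqrt{\chi\Delta}+2k\Delta.$$

For $k\ge\sqrt\chi$, this is impossible if $\Delta<1/4$. □

**Lemma 6** Let $0<\eta<1/2$. There is a sequence of $O(\sqrt\chi\ln(1/\eta))$ box steps from $x_0$ to a point within $A$-distance $\eta\|x_0\|_A$ of $-x_0$. The same holds with $0$ in place of $-x_0$.

*Proof* By Lemma 5, choose $k=O(\sqrt\chi\ln(1/\eta))$ with $2\|p_k\|_A\le\eta\|x_0\|_A$. The sequence $x_0,\dots,x_k,p_k$ proves the second claim.

Put $K_l=\sigma_l[0,a_l]$. Since $Ap_l$ vanishes on the support of $a_l$, the point $-p_l$ minimizes the norm over $-x_{l+1}+K_l$. Hence

$$R_{K_l}(-x_{l+1})=-x_l.$$

Run the original sequence up to $x_{k+1}=-x_k+2p_k$, and then apply $R_{K_{k-1}},\dots,R_{K_0}$ in this order. These maps take $-x_k$ to $-x_0$. By Lemma 4, they take $x_{k+1}$ by box steps to within $2\|p_k\|_A$ of $-x_0$. □

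*Proof of Theorem 2* Normalize the starting vector $v$ by $\|v\|_P=1$. After translating by a kernel vector, assume $\|v\|_B^2\le\kappa$.

First consider exact reflections of the two factors, alternately, through their block minimizers. These are linear maps that preserve $\|\cdot\|_P$. Before reflection number $k=0,1,\dots$, write $v=x+y$, where $x$ is the part belonging to the factor about to be reflected. Put $\Phi_k=\|x\|_B^2-\|y\|_B^2$, and choose the first factor so that $\Phi_0\ge0$.

Let $w$ be the displacement of $x$ from its block minimizer. Then $x^{\mathrm T}Bw=x^{\mathrm T}Pv=(1+\Phi_k)/2$. As long as $\|w\|_B^2\le1/4$,

$$\|x-2w\|_B^2\le\|x\|_B^2-2\Phi_k-1,$$

and consequently $\Phi_{k+1}\ge\Phi_k+1$. Thus reflection $k$ decreases $\|v\|_B^2$ by at least $2k+1$. There can be at most $\sqrt\kappa$ such reflections. We then reach a point with $\|w\|_B^2>1/4$, where exact minimization over the next block gives $\|v\|_P<\sqrt3/2$.

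Now simulate these reflections and the final minimization by Lemma 6, with $\eta=1/(30(\sqrt\kappa+1))$. Box steps keep the $P$-norm at most one, so each simulation introduces an error of at most $\eta$. The exact maps are nonexpansive, so the errors add. The final norm is below $\sqrt3/2+1/30<9/10$, and $O(\sqrt{\chi\kappa}\ln(2+\kappa))$ box steps have been used.

Four repetitions multiply the squared norm by less than $1/2$. Lemma 3(b) finishes the proof. □

## 5 A Linear Lower Bound for Nonconvex Error Functions

We construct a slow direction in which both factors must move. In two rows of $W$, many entries interact through a weak negative curvature. This forces every box step that advances along the slow direction to use up part of the excess error, and there is too little excess error for a fast advance.

Throughout this section, $c$ and $C$ denote positive constants depending only on $d$.

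### 5.1 Construction

Choose $x_0,y_0>0$ with $d''(x_0|y_0)<0$. Rescaling coordinates changes neither $\chi$, $\kappa$ nor the box property. By rescaling $X$ and $H$, we may thus replace $d(x|y)$ with $d(y_0x/2\,|\,y_0y/2)$ and assume $y_0=2$. Put

$$h=d''(2|2),\qquad \gamma=\tfrac13\min\bigl(h,-d''(x_0|2)\bigr).$$

At an entry with $Y_{ij}=2$, a datum from a fixed compact subset of $(0,\infty)$ can be chosen to produce either of the following:

- **(P1)** any prescribed curvature in $[-3\gamma,2\gamma]$;
- **(P2)** any prescribed sufficiently small slope, with curvature in $[h/2,3h/2]$.

Label the first $2N$ components $a_1,\dots,a_N,b_1,\dots,b_N$. The $a_i$ form one *group* and the $b_i$ another. There is one further component. The parameters below are chosen in this order: a large integer $J$ independent of $N$, a large integer $M$, and a small $\eta>0$.

The *working columns* of $H$ have the form $(p_j;1)$, where $p_j\in\mathbb R^{2N}$ is a probability vector. They are of three kinds.

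- For each group there are $2N$ *group columns*, with $p_j$ uniform on that group. Half are marked $+$ and half are marked $-$.
- For each of the $2N$ unit vectors there is one *single column*.
- For each $i$ there are $J$ *pair columns*, with $p_j$ uniform on $\{a_i,b_i\}$.

There are also $M$ *anchor columns*, all equal to $(0;2)$.

The matrix $W$ has two *working rows*, numbered 1 and 2, and $J$ *balancing rows*. All their entries are one, so all entries of $WH$ in these rows equal two. In addition, $W$ has $M$ copies of each of the $2N$ rows of $(\mathrm{Id}+\mathbf 1\mathbf 1^{\mathrm T},\,0)$. These are the *anchor rows*.

On the working columns, choose the data as follows.

1. Using (P1), give the two working rows the curvatures $(-3\gamma,2\gamma)$ in the $+$ columns and $(2\gamma,-3\gamma)$ in the $-$ columns. Give both rows curvature $\psi\in[\gamma,2\gamma]$ in the single columns, with $\psi$ specified below. Use the same datum for equal curvatures.
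2. Using (P2), give the working rows a common slope in the pair columns such that $\sum_jG_{ij}p_j=0$ for $i=1,2$. By symmetry this is one scalar equation, and its solution is $O(1/J)$.
3. Using (P2), give each balancing row the slope $-(G_{1j}+G_{2j})/J$.

These choices are possible for large $J$, uniformly in $N$ and $\psi$. Let $\lambda_j\in[Jh/2,3Jh/2]$ be the total curvature of the balancing rows in column $j$. Its common value $\lambda$ on the group columns does not depend on $\psi$. Take $J$ large enough that $\lambda\ge51\gamma$, and set

$$\mu=\frac\gamma{2N},\qquad \psi=\gamma+\frac{25\gamma^2}{\lambda-\gamma}+\mu\le2\gamma.\tag{11}$$

To make the factors positive, replace the last entry of each anchor row by $\eta$, and replace $H$ by $((1-\eta)\mathrm{Id}+(\eta/r)\mathbf 1\mathbf 1^{\mathrm T})H$. The column sums of $H$ remain two. In all anchor rows and anchor columns, set $X_{ij}=(WH)_{ij}$. Finally, choose $\epsilon$ below every entry of $W$ and $H$.

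Both factors have rank $r$ for small $\eta$. The slopes vanish on the anchors. Choices 2 and 3 give $GH^{\mathrm T}=0$ and $W^{\mathrm T}G=0$, so $z^*=(W,H)$ is stationary.

Let $I$ consist of the first $2N$ entries of the working rows and the last entry of each group column. For any displacement $v$, let $x,x'\in\mathbb R^{2N}$ be its parts in the first $2N$ entries of the working rows. Progress along the slow direction is measured by

$$\ell(v)=\frac1{4N}\sum_i\bigl(x_{a_i}-x_{b_i}-x'_{a_i}+x'_{b_i}\bigr).$$

### 5.2 The Hessian

First let $\eta=0$. Allow only the displacements $x,x'$ and displacements $y_j$ of the last entries of the working columns. These do not change the product in any anchor row or column. The second sum in (2) vanishes, and the first is

$$F(x,x',y)=\sum_j\Bigl[c_{1j}(p_j^{\mathrm T}x+y_j)^2+c_{2j}(p_j^{\mathrm T}x'+y_j)^2+\lambda_jy_j^2\Bigr].$$

**Lemma 7** We have $F\ge2\gamma\ell^2$ and $F\ge c\mu(\|x\|^2+\|x'\|^2+\|y\|^2)$. There is $e\in\mathbb R^I$ with $\ell(e)=1$ and $F(e)=2\gamma$.

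*Proof* Put $u=(x+x')/2$ and $w=(x-x')/2$. In each pair column, discard the first two terms, which are nonnegative. In the other columns, complete the square in $y_j$.

Let $\bar u,\bar w$ be the means over one group. Apart from the completed squares, the group columns of that group contribute

$$-2N\left[\Bigl(\gamma+\frac{\gamma^2}{\lambda-\gamma}\Bigr)\bar u^2+\Bigl(\gamma+\frac{25\gamma^2}{\lambda-\gamma}\Bigr)\bar w^2\right].$$

The terms in $\bar u\bar w$ cancel between the two marks. The single column $j$ of component $k$ contributes $2\psi w_k^2+2\psi'u_k^2$, where

$$\psi'=\psi-\frac{2\psi^2}{2\psi+\lambda_j}\ge\psi-\frac{24\gamma^2}{\lambda}\ge\gamma+\frac{\gamma^2}{\lambda-\gamma}+\mu.$$

Here we used $\lambda_j\ge\lambda/3$ and (11). Now $N\bar u^2$ is at most the sum of $u_k^2$ over the group, and likewise for $w$. Therefore

$$F\ge\mu(\|x\|^2+\|x'\|^2)+c\|y-y^\circ\|^2,$$

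where $y^\circ$ is linear in $(x,x')$ and $\|y^\circ\|^2\le C(\|x\|^2+\|x'\|^2)$. Both inequalities follow, since $\|x\|^2+\|x'\|^2\ge4N\ell^2$.

For $e$, take $x_{a_i}=1$, $x_{b_i}=-1$, $x'=-x$ and $y=y^\circ$. Then $u=0$, the discarded terms vanish, and $y^\circ$ is supported on the group columns. Hence $e\in\mathbb R^I$ and $F(e)=4N\mu=2\gamma$. □

**Lemma 8** If $M$ is sufficiently large and then $\eta$ is sufficiently small, $z^*$ is a regular local minimizer with $\chi\le C$ and $cN\le\kappa\le CN$. Moreover,

$$\|e\|_P^2\le2.2\gamma,\qquad \|v\|_P^2\ge1.8\gamma\,\ell(v)^2\quad\text{for every displacement }v.\tag{12}$$

*Proof* The balancing rows form one class of identical rows, and the anchor rows form $2N$ classes. Representatives of these $r$ classes are linearly independent. Hence the displacements $(U,V)$ for which $U$ has mean zero on each class form a complement of $\mathcal G$. The two working rows of $W$ are equal, so $\ell$ vanishes on $\mathcal G$. It suffices to work on this complement.

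Decompose also the displacements of the anchor columns into their mean $V_\infty$ and deviations from it. In (2), all terms linear in the deviations within a row or column class cancel. The terms quadratic in these deviations are positive definite, because the curvatures involved are positive and both factors have rank $r$. We may therefore assume that $U$ vanishes outside the working rows and that every anchor column moves by $V_\infty$.

Temporarily omit the entries lying in both an anchor row and an anchor column. Their contribution to (2) is nonnegative. The remaining form depends on $V_\infty$ only through $\sigma=\mathbf 1^{\mathrm T}V_\infty$, and it is continuous at $\eta=0$. There it equals $F_0+MF_1$, where $F_0,F_1$ are independent of $M$ and

$$F_1=\sum_{i,j}c_{ij}(WV)_{ij}^2+h\bigl[(2U_{1r}+\sigma)^2+(2U_{2r}+\sigma)^2+J\sigma^2\bigr].$$

In this sum, $i$ ranges over representatives of the anchor rows and $j$ over the working columns.

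The form $F_1$ vanishes exactly when $\sigma=U_{1r}=U_{2r}=0$ and the first $2N$ entries of every working column of $V$ vanish. On this kernel $F_0=F$, and $F-1.8\gamma\ell^2$ is positive definite by Lemma 7.

A quadratic form that is positive definite on the kernel of a positive semidefinite form becomes positive definite when a large multiple of the latter is added [3]. Thus $F_0+MF_1-1.8\gamma\ell^2$ is positive definite for large $M$, and this persists for small $\eta$. The second inequality in (12) follows.

If the full form vanishes, then all these variables vanish. The omitted entries then force $V_\infty$ to be orthogonal to the anchor rows as well as to $\mathbf 1$, so $V_\infty=0$. Lemma 1 now shows that $z^*$ is a regular local minimizer.

Finally, fix $M$ and let $\eta\to0$. Then $P_I$ tends to the restriction of $F$, which gives the first inequality in (12). In the limit, the two blocks of $B_I$ are bounded below by $(\psi-\gamma)\mathrm{Id}$ and $(\lambda-\gamma)\mathrm{Id}$. The contributions of the anchors to (3) on $I$ tend to zero, and the other contributions are at most $C$. For small $\eta$ we thus have

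$$c\,\mathrm{Id}\preceq B_I\preceq\Lambda_I\preceq C\,\mathrm{Id},\qquad P_I\succeq c\mu\,\mathrm{Id}.$$

Hence $\chi\le C$ and $\kappa\le CN$. Also $\kappa\ge\|e\|_B^2/\|e\|_P^2\ge cN$. □

### 5.3 Proof of Theorem 3

**Lemma 9** For sufficiently large $M$ and then sufficiently small $\eta$, every box step $s$ in the factor $W$ from a point $v$ with $\|v\|_P^2\le2.2\gamma$ satisfies

$$\|v\|_P^2-\|v+s\|_P^2\ge4\gamma N\ell(s)^2-C/N.$$

*Proof* With $H$ fixed, the decrease is a sum over the rows of $W$. Each summand is nonnegative by the box property.

Consider one working row. Let $A$ be its $r\times r$ Hessian block and $q$ its part of $s$. Partition its coordinates into the $N$ pairs $\{a_i,b_i\}$ and the last coordinate. Let $A_{\rm off}$ retain only the entries of $A$ between different parts. Moving any one part alone does not increase the form. Summing these $N+1$ inequalities shows that the decrease due to this row is at least $-q^{\mathrm T}A_{\rm off}q$.

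Write $q=(\hat q;q_r)$, and let $\bar q_a,\bar q_b$ be its group means. At $\eta=0$, only the group columns connect different pairs. Their curvatures sum to $-\gamma N$ for each group, so

$$q^{\mathrm T}A_{\rm off}q=-\gamma N(\bar q_a^2+\bar q_b^2)+\frac\gamma N\|\hat q\|^2+2q_r\,w^{\mathrm T}\hat q,$$

where $w$ does not depend on $M$. The anchor columns add $4Mhq_r^2$ to $\|q\|_A^2$. Hence $\|q\|_A^2\ge c\|\hat q\|^2+Mhq_r^2$ for large $M$. Since $2q_rw^{\mathrm T}\hat q\le\|\hat q\|^2/N+N\|w\|^2q_r^2$, it follows for large $M$ that

$$q^{\mathrm T}A_{\rm off}q\le-\gamma N(\bar q_a^2+\bar q_b^2)+\frac CN\|q\|_A^2.$$

Because $A$ is positive definite, this remains true for small $\eta$ after $C$ is doubled.

Moving this row alone does not increase the form, so $\|q\|_A\le2\|v\|_P\le C$. Now add the bounds for the two working rows. The squares of the four group means sum to at least $4\ell(s)^2$. □

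*Proof of Theorem 3* Suppose that admissible rules halve the excess error from $z^*+te$ in $l$ iterations for arbitrarily small $t$. By Lemma 3(a), there are $l$ box steps in each factor that lead from $e$ to a point $v$ with $\|v\|_P^2\le1.1\gamma$. By (12), $\ell(v)<4/5$.

Only the steps $s_1,\dots,s_l$ in $W$ change $\ell$. Since $\ell(e)=1$, the Cauchy–Schwarz inequality gives $\sum_k\ell(s_k)^2\ge1/(25l)$. The total decrease of the form is at most $2.2\gamma$, so Lemma 9 implies

$$\frac{4\gamma N}{25l}\le2.2\gamma+\frac{Cl}N.$$

This forces $l\ge cN$. The remaining claims follow from Lemma 8 and Theorem 1. □

## 6 Conclusions

We have determined, up to a logarithm, how far the choice of auxiliary function can reduce the local slowness caused by the coupling of the two factors. For bounded $\chi$, convex error functions permit a quadratic improvement of the worst-case halving time, and nonconvex ones permit only a constant factor. The deciding property is the sign of $d''$, which can be read from the error function alone.

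We do not know whether the factor $\sqrt\chi\,\ln(2+\kappa)$ in Theorem 2 can be reduced when $\kappa$ is large. It is also open whether a single inexpensive auxiliary function achieves the improvement from all initial points.

## A Proof of Lemma 3(b)

Call a step $s$ from $z$ *firm* for $F$ if $\partial_aF(z)s_a<0$ whenever $s_a\ne0$, and $F(z+v)<F(z)$ for all nonzero $v\in[0,s]$. Firmness survives small changes of $z$ and small $C^1$ changes of $F$. The derivative condition handles small $v$, and compactness handles the rest.

Discard zero steps from the given sequence. The form $\|\cdot\|_P^2$ is strictly convex in either factor on $I$. Hence multiplying a box step by any number in $(0,1)$ makes it firm. Choose these numbers close to one, from the last step to the first. This gives a sequence of firm steps from $e$ that still ends below half the initial value.

For small $t$, the image of this sequence under $v\mapsto z^*+tv$ lies in $\mathcal F_\epsilon$, is firm for $D$, and ends below half the initial excess error. Fix such a $t$. We construct an admissible function whose iterates follow this sequence closely.

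**One step.** Let $s$ be a firm step from $z$, let $O'$ be a neighborhood of $z+s$, and put $g=\nabla D(z)$. For small $\theta>0$ and large $L$, define $\varphi_a$ by $\varphi_a(0)=0$ and the following derivative. If $s_a=0$, let $\varphi_a'(v)=g_a+Lv$. If $s_a>0$, let

$$\varphi_a'(v)=\begin{cases}\min\bigl(g_a+Lv,\ \theta(v-s_a)\bigr),&v\le s_a,\\ L(v-s_a),&v\ge s_a.\end{cases}$$

If $s_a<0$, use the mirror image. Require $L\ge\theta$, and $2\theta|s_a|\le|g_a|\le L|s_a|$ whenever $s_a\ne0$. Then $\varphi_a'$ is continuous, has slope at least $\theta$, and equals $g_a$ at zero.

Let $b(x)=\max(0,x^p+x^{-p}-R)^2$. Choose $p\ge1$ and $R$ so that $D(z')-\sum_ab(z'_a)$ is bounded above and $b$ vanishes near all entries of $z$ and $z+s$. This is possible by the polynomial growth of $d$. With $v=z'-\tilde z$, set

$$E(z',\tilde z)=D(\tilde z)+\sum_a\Bigl[\varphi_a(v_a)+(\partial_aD(\tilde z)-g_a)v_a+b(z'_a)\Bigr].$$

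This function is continuously differentiable, separable and strictly convex in $z'$. For $\tilde z$ near $z$, it agrees with $D$ to first order at $z'=\tilde z$. We claim that $\theta$ and an arbitrarily small neighborhood $O$ of $z$ can be chosen so that $E(z',\tilde z)\ge D(z')$ for all $\tilde z\in O$ and all large $L$. There are three regions.

1. *Small $v$.* For small $v_a$, the quantity $\varphi_a(v_a)-g_av_a$ equals $Lv_a^2/2$ if $s_a=0$, and is at least $\min(Lv_a^2/2,|g_av_a|/4)$ otherwise. For large $L$, the sum dominates the Taylor remainder of $D$ on a ball $\|v\|\le\delta_0$ that does not depend on $\theta$ or $L$.

2. *Near the box.* By firmness, there are $\delta_1,\delta_2>0$ such that $D(\tilde z+v)\le D(\tilde z)-\delta_2$ whenever $\tilde z$ is near $z$, $\|v\|\ge\delta_0$ and $\operatorname{dist}(v,[0,s])\le\delta_1$. On the other hand, $\varphi_a\ge-\theta s_a^2/2-g_a^2/(2L)$. So $E\ge D(\tilde z)-\delta_2$ here if $\theta$ and $O$ are small and $L$ is large.

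3. *Away from the box.* If $\delta=\operatorname{dist}(v,[0,s])>\delta_1$, then $E-\sum_ab(z_a')\ge L\delta^2/2-C'(1+\delta)$, with $C'$ independent of large $L$. This tends to infinity uniformly in $\delta$ as $L\to\infty$. The choice of $b$ then gives $E\ge D$.

The claim follows. For $\tilde z$ near $z$ and large $L$, the minimizing $v_a$ equals $-\partial_aD(\tilde z)/L$ if $s_a=0$. Otherwise it is within $|\partial_aD(\tilde z)-g_a|/\theta$ of $s_a$. Truncation at $\epsilon$ does not increase the distance to a point of $\mathcal F_\epsilon$.

We can therefore choose neighborhoods $O_0\Subset O_1\Subset O$ of $z$, and then $L$, with two properties. Updating the factor containing $s$ maps $O_1$ into $O'$. Updating the other factor maps $O_0$ into $O_1$. Thus the rule generated by $E$ moves from $O_0$ into $O'$ in at most two half-steps, using only base points in $O_1$.

**The whole sequence.** The points of the firm sequence are distinct, because $D$ strictly decreases. Apply the construction from the last step to the first, with disjoint sets $O$. For each step, take $O'$ to be the set $O_0$ of the next step. For the last step, take the open set where the excess error is below half its initial value.

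Let $E_k$ be the function for step $k$. Choose a smooth function $\zeta_k$ with values in $[0,1]$, compactly supported in its set $O$ and equal to one on its set $O_1$. With $\bar D_0$ the Yang–Oja auxiliary function, define

$$\bar D(z,\tilde z)=\Bigl(1-\sum_k\zeta_k(\tilde z)\Bigr)\bar D_0(z,\tilde z)+\sum_k\zeta_k(\tilde z)E_k(z,\tilde z).$$

Conditions 1 and 2 of Definition 1 are preserved by this convex combination. Each one-variable function is strictly convex, and its minimizer lies between those of its constituents. The minimizer is continuous in $\tilde z$, because the derivative is jointly continuous and strictly increasing. Finally, $\bar D=\bar D_0$ outside a compact set of positive base points, so the bound in condition 4 holds with a larger constant.

Hence $\bar D$ is admissible, and its rule halves the excess error within $2l$ half-steps. □
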